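# On Optimal Singularity Inequalities for Sums of Random Matrices and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted isometry theorem of Zhang, Hsieh and Tao for sums of random matrices assumes a lower bound on the smallest singular value of the sum. We examine how much of this hypothesis can be proved for $K$ independent symmetric summands with $n$ columns and otherwise arbitrary distributions. The answer has two parts. 1) The lower bound itself can fail with probability $0.99$ until $K$ is exponential in $n$, even for orthogonal summands. 2) Full rank needs only polynomially many summands. If the summands have full column rank, the sum loses rank with probability at most $n^2/\sqrt K$, where earlier results give $O(n2^n/\sqrt K)$. The worst case is $(1+o(1))\,n\sqrt{2/(\pi K)}$ whenever $n=o(K^{1/8})$.

The main tool is an exact Littlewood–Offord theorem for hypersurfaces. If a family of vectors contains $b$ disjoint bases, a nonzero polynomial of degree $d$ vanishes at its random signed sum with probability at most $2^{-b}$ times the sum of the $d$ largest coefficients $\binom bj$. This is attained in every dimension. In compressed sensing, we show that $(N/s)^{2s}e^{O(s)}$ summands are necessary and sufficient for a sum to inherit injectivity on every set of $s$ out of $N$ coordinates.

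**Index Terms.** Random matrix, smallest singular value, Littlewood–Offord problem, dimension-free, restricted isometry property.

## I. Introduction

Tail inequalities control the largest singular value of a sum of random matrices under weak assumptions. Many problems also need the smallest singular value $\sigma_{\min}(\mathbf A)=\min_{\|u\|=1}\|\mathbf Au\|$ to be large, or at least nonzero:

- In compressed sensing, it gives the lower half of the restricted isometry property (RIP).
- In theoretical computer science, random linear combinations are used to find an invertible matrix in a matrix space [2].
- In probability theory, the $1\times1$ case is the Littlewood–Offord problem [3].

Zhang, Hsieh and Tao [1, Theorem 4.1] state an RIP theorem for sums of random matrices with unspecified entry distributions. They assume that, on each admissible set of columns, the summands satisfy
$$\sigma_{\min}\Big(\sum_{k=1}^K\mathbf X_k\Big)\ \ge\ \frac1{K^2}\sum_{k=1}^K\sigma_{\min}(\mathbf X_k).\tag{1}$$
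Their Remark 4.1 reads (1) as roughly excluding zero singular values. It infers from Gaussian experiments that a few summands suffice and that high dimension helps. The natural improvement would be to prove (1) instead of assuming it.

The basic model is the matrix random series $\sum_k\xi_k\mathbf A_k$, where the $\xi_k$ are independent uniform signs and the $\mathbf A_k$ are invertible $n\times n$ matrices. Its singularity is the event that a signed sum of vectors lies on a hypersurface. Such events were studied in [4], [5]. For vectors containing $b$ disjoint bases of $\mathbb C^D$ and a hypersurface of degree $d$, Grebennikov and Kwan [6, Theorem 1.3] bounded the probability by $O_{d,D}(b^{-1/2})$.

More recently, Grebennikov [7], presenting an argument found by GPT-6 Pro, improved a bound of [8] to
$$\mathbb P\{F(\xi)=0\}\le C2^d\sqrt{d/r}.\tag{2}$$
Here $F$ is multilinear of degree $d$ and has $r$ top-degree monomials in disjoint variables. This also follows from the solution of the Gotsman–Linial conjecture [9]. For $b$ disjoint bases, (2) gives $O(d2^d/\sqrt b)$. For the determinant, [10, Theorem 1] supplies $r\ge K/n-n^2$, and hence
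$$\mathbb P\Big\{\det\sum_k\xi_k\mathbf A_k=0\Big\}=O\big(n2^n/\sqrt K\big).\tag{3}$$
This is the best bound we can extract from the literature. It has two shortcomings:

(i) It is trivial unless $K>4^n$. Exponential dependence on the degree is unavoidable in (2) [7], [8].

(ii) It says nothing about the size of $\sigma_{\min}$, which is what (1) requires.

### A. Overview of Main Results

We remove the first shortcoming and show that the second is inherent.

(i) Theorem 3.1 gives the exact maximum probability for a hypersurface and $b$ disjoint bases. It is at most $d\sqrt{2/(\pi b)}$, whatever the dimension.

(ii) Theorem 3.2 and Corollary 3.1 replace $n2^n$ in (3) by $n^2$. They give matching upper and lower bounds, including the constant, for $n=o(K^{1/8})$.

(iii) Theorem 4.1 shows that no number of summands guarantees (1) in general. For orthogonal summands, the required number lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

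Section II introduces the tools, and Section III states the singularity inequalities. Section IV treats compressed sensing, and Section V concludes. Proofs are in the appendix. They do not use the inequalities of [1].

## II. Preliminaries and Notations

### A. Binomial Weights

Let $H(b,d)$ be $2^{-b}$ times the sum of the $d$ largest numbers $\binom bj$, with $H(b,d)=1$ for $d>b$. It is the largest probability that $\xi_1+\dots+\xi_b$ lies in a set of $d$ points. Put $h_b=H(b,1)$. We use the standard estimates
$$H(b,d)\le d\,h_b,\qquad h_b\le\min\Big\{\sqrt{\tfrac2{\pi b}},\ \tfrac1{\sqrt{b+1}}\Big\},\tag{4}$$
and $H(b,d)=d\sqrt{2/(\pi b)}\,(1+O(d^2/b))$ for $d^2\le b$.

A random matrix $\mathbf X$ is called *symmetric* if $\mathbf X$ and $-\mathbf X$ have the same distribution.

### B. Square-zero Algebras

Let $R_K=\mathbb C[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2)$. The $2^K$ multilinear monomials form a basis. Multiplication by $(\sum_kx_k)^d$, from degree $j$ to degree $j+d$, is $d!$ times the inclusion matrix of $j$-sets in $(j+d)$-sets. By Gottlieb's theorem [11], this matrix has rank $\min\{\binom Kj,\binom K{j+d}\}$. Summing over $j$ gives
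$$\dim R_K\big/\big((x_1+\dots+x_K)^d\big)=2^KH(K,d).\tag{5}$$

Let $V$ be a finite-dimensional complex vector space. For a nonzero polynomial $p$ on $V$, write $\bar p$ for its homogeneous part of highest degree. Given nonzero polynomials $p_1,\dots,p_r$ and vectors $a_k\in V$, define
$$\Delta(a_1,\dots,a_K)=2^{-K}\dim R_K\big/\big(\bar p_1(y),\dots,\bar p_r(y)\big),\qquad y=\sum_kx_ka_k.$$
This quantity is unchanged when the $a_k$ are permuted or multiplied by nonzero scalars.

**Proposition 2.1.** *For every $a_0\in V$, the probability that $p_1,\dots,p_r$ all vanish at $a_0+\sum_k\xi_ka_k$ is at most $\Delta(a_1,\dots,a_K)$.*

Passing to top-degree forms is standard, and rank statements like (5) were applied to subset sums by Stanley [12]. The new ingredient is the following property of $\Delta$.

**Proposition 2.2 (Merging).** *For all $\alpha,\beta\in\mathbb C$,*
$$\Delta(a_1,a_2,a_3,\dots,a_K)\le\Delta(\alpha a_1+\beta a_2,a_3,\dots,a_K).$$

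Thus a whole group of summands may be replaced by any one vector in its span.

### C. Zero Sets with Few Edges

Write $\xi^{(k)}$ for $\xi$ with its $k$-th sign reversed.

**Proposition 2.3.** *Let $F$ be a complex polynomial of degree at most $d$ on $\{\pm1\}^K$, where $d\ge1$. Suppose that $\mathbb P\{F(\xi)=F(\xi^{(k)})=0\}\le\eta$ for every $k$. Then, for every $\theta>0$,*
$$(1-4\theta)\,\mathbb P\{F(\xi)=0\}\le H(K,d)+2\eta/\theta^2.$$

For real $F$, [7, Theorem 1.7] gives a similar bound with a leading term larger by a factor $\pi/2$. Like [7] and [9], our proof uses the filtration by degree. It also uses orthogonality to parity [13] and an eigenspace count in the spirit of [14].

## III. Main Results

### A. A Dimension-free Inequality for Hypersurfaces

Merging leads to the following master inequality.

**Theorem 3.1.** *Let $p$ be a polynomial of degree $d\ge1$ on $V$, and let $\Omega_1,\dots,\Omega_b$ be disjoint subsets of $\{1,\dots,K\}$. Suppose that some vector $c$ with $\bar p(c)\ne0$ lies in $\operatorname{span}\{a_k:k\in\Omega_i\}$ for every $i$. Then, for every $a_0\in V$,*
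$$\mathbb P\Big\{p\Big(a_0+\sum_{k=1}^K\xi_ka_k\Big)=0\Big\}\le H(b,d).\tag{6}$$
*In particular, (6) holds for every $p$ of degree $d$ if the $a_k$ contain $b$ disjoint bases of $V$.*

Inequality (6) is attained for all $b$, $d$ and $\dim V\geq1$. Take $b$ copies of the standard basis, and let $p$ be a polynomial in the first coordinate that vanishes at its $d$ most likely values.

The case $\dim V=d=1$ is Erdős's bound [3]. When all the bases coincide, the coordinates are independent, and the Schwartz–Zippel argument [2] gives $dh_b$. Theorem 3.1 shows that unrelated bases cost nothing. It is informative once $b\gg d^2$, whereas (2) needs $b>4^d$.

### B. Singularity Inequalities for Matrix Random Series

**Theorem 3.2.** *Let $\mathbf A_1,\dots,\mathbf A_K\in\mathbb C^{m\times n}$ have rank $n$, let $\mathbf A_0$ be arbitrary, and put $\mathbf Y=\mathbf A_0+\sum_k\xi_k\mathbf A_k$. Let $D=\min\{n^2,\dim\operatorname{span}(\mathbf A_1,\dots,\mathbf A_K)\}$. Then*
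$$\mathbb P\{\sigma_{\min}(\mathbf Y)=0\}\le H(\lceil K/D\rceil,n)\le n^2\sqrt{\frac2{\pi K}}.\tag{7}$$
*Moreover, for every $\gamma\in(0,1]$,*
$$\mathbb P\{\sigma_{\min}(\mathbf Y)=0\}\le(1+\gamma)\,n\sqrt{\frac2{\pi K}}+\frac{2^{13}n^3D}{\gamma^3K}.\tag{8}$$

Neither bound depends on the number of rows or on the conditioning of the summands.

**Remark 3.1.** The bound in (7) cannot be replaced by $H(K,n)$. The matrix
$$\begin{pmatrix}\xi_1+\xi_3&\xi_4+\xi_2\\ \xi_4-\xi_2&\xi_1-\xi_3\end{pmatrix}$$
is a signed sum of four orthogonal matrices. Its determinant $\xi_1^2+\xi_2^2-\xi_3^2-\xi_4^2$ is always zero.

### C. Arbitrary Distributions and the Matching Lower Bound

Let $\rho(n,K)$ be the supremum of $\mathbb P\{\sigma_{\min}(\sum_k\mathbf X_k)=0\}$ over all $m\ge n$ and all independent symmetric $m\times n$ random matrices $\mathbf X_1,\dots,\mathbf X_K$ that have rank $n$ almost surely.

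**Corollary 3.1.**

*(a) For $K\ge2$,*
$$H(K-1,n+1)-h_{K-1}\le\rho(n,K)\le n^2\sqrt{2/(\pi K)}.$$
*For $K\ge n^8$, with an absolute implied constant,*
$$\rho(n,K)=n\sqrt{\frac2{\pi K}}\,\Big(1+O\big(nK^{-1/8}\big)\Big).$$

*(b) Let $\mathbf X_1,\dots,\mathbf X_K$ be any independent $m\times n$ random matrices, with independent copies $\mathbf X_k'$. Put $Q=\sum_k\mathbb P\{\operatorname{rank}(\mathbf X_k-\mathbf X_k')=n\}$. Then $\mathbb P\{\sigma_{\min}(\sum_k\mathbf X_k)=0\}\le n^2/\sqrt Q$.*

**Remark 3.2.** The number of summands needed for $\rho(n,K)\le1/2$ therefore lies between $\Omega(n^2)$ and $O(n^4)$. We do not close this gap.

Lowering the exponent $4$ would require more about the determinant than its degree and number of variables. To see this, repeat each standard basis vector of $\mathbb C^D$ exactly $b$ times. Let $q$ be monic of degree $d$, with roots at the $d$ integers nearest to zero that have the parity of $b$. For $p(y)=\sum_iq(y_i)$, the form $\bar p$ equals $1$ at every summand. Yet Hoeffding's inequality shows that $p$ vanishes with probability at least $1-2De^{-d^2/(2b)}$. For $d=n$ and $D=n^2$, this exceeds $1/2$ with $K=bD$ of order $n^4/\log n$.

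## IV. Applications in Compressed Sensing

### A. The Smallest Singular Value Condition

A matrix satisfies $\mathrm{RIP}_s(\delta)$ if every submatrix of $s$ columns has its singular values in $[1-\delta,1+\delta]$. The next theorem shows that (1) is much stronger than the absence of zero singular values.

**Theorem 4.1.** *Let $\mathbf Y=\sum_{k=1}^K\xi_k\mathbf A_k$ with real $n\times n$ matrices $\mathbf A_k$. There are absolute constants $c,C>0$ with the following properties.*

*(a) For $n\ge3$, $K\ge2$ and $\varepsilon>0$, there are matrices with $\sigma_{\min}(\mathbf A_k)\ge1$ such that $\sigma_{\min}(\mathbf Y)\le\varepsilon$ for every choice of signs.*

*(b) For $K\ge5$ and positive integers $r,\ell$ with $r(2\ell+1)\le n$, there are signed permutation matrices $\mathbf A_k$ such that*
$$\mathbb P\big\{\sigma_{\min}(\mathbf Y)\le2^{1-\ell}\|\mathbf Y\|\big\}\ge1-e^{-cr}.$$

*(c) If all singular values of all $\mathbf A_k$ lie in $[1,\kappa]$ and $K\ge(2\kappa n)^{Cn}$, then (1) holds for $\mathbf X_k=\xi_k\mathbf A_k$ with probability at least $0.99$.*

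In (b), take $r$ to be a large constant and $\ell$ of order $n$. Condition (1) asks for $\sigma_{\min}(\mathbf Y)\ge1/K$, while $\|\mathbf Y\|\le K$. It therefore fails with probability $0.99$ whenever $5\le K<2^{(\ell-1)/2}$. By (c), this range is optimal up to a factor $\log n$ in the exponent. The localized vector behind (b) is of the kind known from twisted Toeplitz matrices [15].

**Remark 4.1.** The example also rules out the RIP itself, for every $K\ge5$. Let $\boldsymbol\Phi$ satisfy $\mathrm{RIP}_s(\delta)$. Let the unitary matrix $\mathbf O_k$ act as $\mathbf A_k$, with $n=s$, on the span of the first $s$ columns of $\boldsymbol\Phi$, and as the identity on the orthogonal complement.

Each summand $\xi_k\mathbf O_k\boldsymbol\Phi$ satisfies $\mathrm{RIP}_s(\delta)$. With probability at least $1-e^{-cr}$, the first $s$ columns of their sum have condition number at least $2^{\ell-1}(1-\delta)/(1+\delta)$. No rescaling repairs this.

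### B. Sparse Kernel Vectors

A qualitative form of the RIP does pass to sums, and the number of summands it needs can be identified.

**Theorem 4.2.** *Let $s\le\min\{m,N\}$. Let $\mathbf P_1,\dots,\mathbf P_K$ be independent symmetric $m\times N$ random matrices, in each of which any $s$ columns are linearly independent almost surely. Then $\sum_k\mathbf P_k$ annihilates a nonzero $s$-sparse vector with probability at most*
$$\binom Ns\frac{s^2}{\sqrt K}.$$
*For every even $K$, there are such matrices for which this probability is at least $H(K-1,\lfloor N/s\rfloor^s)$.*

By Chebyshev's inequality, the lower bound is at least $1/2$ when $K\le\frac12\lfloor N/s\rfloor^{2s}$. The upper bound is at most $1/2$ when $K\ge4s^4\binom Ns^2$. Both thresholds are $(N/s)^{2s}e^{O(s)}$.

## V. Conclusion

Hypothesis (1) of [1] cannot be deduced from independence and symmetry. Even orthogonal summands may need exponentially many terms to satisfy it. Full rank, in contrast, holds with high probability after polynomially many terms, and diagonal matrices are asymptotically the worst case for $n=o(K^{1/8})$. The rank bounds come from a merging inequality, which also solves the Littlewood–Offord problem for hypersurfaces and disjoint bases exactly. Whether $\rho(n,K)=O(n/\sqrt K)$ for all $n$ and $K$ remains open.

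## Appendix: Proofs of Main Results

### A. Proof of Proposition 2.1

Let $Z\subseteq\{\pm1\}^K$ be the set of common zeros, and let $d_j=\deg p_j$. For $t\in\mathbb C$, put $R(t)=\mathbb C[x]/(x_1^2-t^2,\dots,x_K^2-t^2)$ and
$$F_j^t(x)=t^{d_j}p_j\Big(a_0+t^{-1}\sum_kx_ka_k\Big).$$
This expression is polynomial in $t$, and $F_j^0=\bar p_j(y)$.

Consider the map $R(t)^r\to R(t)$ given by $(g_j)\mapsto\sum_jF_j^tg_j$. In the multilinear basis, its entries are polynomials in $t$. For $t\ne0$, the algebra $R(t)$ consists of all functions on $\{\pm t\}^K$, so the map has rank $2^K-|Z|$. A minor that is nonzero at $t=0$ stays nonzero nearby. Hence the rank at $t=0$, which is $2^K(1-\Delta)$, is at most $2^K-|Z|$. ∎

### B. Proof of Proposition 2.2

Put $g(\alpha,\beta)=\Delta(\alpha a_1+\beta a_2,a_3,\dots,a_K)$. Let $R'$ be the square-zero algebra on $x_3,\dots,x_K$, and let $S=R'[w]/(w^2)$. Suppose first that $\alpha\beta\ne0$, and set $\lambda=\beta x_1-\alpha x_2$.

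The quotient $R_K/\lambda R_K$ is isomorphic to $S$, with $x_1$ and $x_2$ acting as $\alpha w$ and $\beta w$.

The ideal $\lambda R_K$ is free over $R'$ with basis $\lambda,\ x_1x_2$, and
$$x_1\lambda=-\alpha x_1x_2,\qquad x_2\lambda=\beta x_1x_2.$$
So, as a module, it is also isomorphic to $S$, now with $x_1$ and $x_2$ acting as $-\alpha w$ and $\beta w$.

Reduce the exact sequence $\lambda R_K\to R_K\to R_K/\lambda R_K\to0$ modulo $(\bar p_1(y),\dots,\bar p_r(y))$. It remains exact, and counting dimensions gives
$$\Delta(a_1,\dots,a_K)\le\tfrac12\big(g(\alpha,\beta)+g(-\alpha,\beta)\big).\tag{9}$$

The function $g$ is the normalized corank of a matrix whose entries are polynomials in $(\alpha,\beta)$. Thus there is a nonzero polynomial $\mu$ such that $g$ equals its minimum over $\mathbb C^2$ wherever $\mu\ne0$. Choose $(\alpha,\beta)$ with $\alpha\beta\,\mu(\alpha,\beta)\,\mu(-\alpha,\beta)\ne0$. Then (9) reads $\Delta(a_1,\dots,a_K)\le\min g$, which is the claim. ∎

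### C. Proof of Proposition 2.3

We may assume $d\le K$. Let $Z$ be the zero set of $F$ in the cube, and put $\zeta=2^{-K}|Z|$. Let $\mathcal P_l$ be the space of functions of degree at most $l$, with $\mathcal P_l=0$ for $l<0$. Let $\nu_l$ be the dimension of the subspace of $\mathcal P_l$ supported on $Z$.

*Step 1: duality.* Choose integers $-1\le l\le l'<K/2$ with $l+l'=K-d-1$. The bilinear form
$$(f,g)\mapsto\sum_{x\notin Z}x_1\cdots x_K\,F(x)f(x)g(x)$$
is nondegenerate on the functions on the complement of $Z$. It vanishes for $f\in\mathcal P_l$ and $g\in\mathcal P_{l'}$, since $\deg(Ffg)<K$. Therefore
$$(\dim\mathcal P_l-\nu_l)+(\dim\mathcal P_{l'}-\nu_{l'})\le2^K-|Z|.$$
Since $2^K-\dim\mathcal P_l-\dim\mathcal P_{l'}=\sum_{j=l+1}^{l+d}\binom Kj$, we obtain
$$\zeta\le H(K,d)+2\cdot2^{-K}\nu_{l'}.\tag{10}$$

*Step 2: low degrees.* Put $t=\theta\sqrt K$ and $l_0=\lfloor(K-t)/2\rfloor$. The adjacency matrix of the cube multiplies a monomial of degree $j$ by $K-2j$. Its quadratic form is thus at least $t\|f\|^2$ on $\mathcal P_{l_0}$.

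By the min–max principle, the adjacency matrix of the subgraph induced on $Z$ has at least $\nu_{l_0}$ eigenvalues that are at least $t$. The sum of its squared eigenvalues is the number of ordered adjacent pairs in $Z$, which is at most $\eta K2^K$. Hence $\nu_{l_0}\le2^K\eta/\theta^2$.

*Step 3: the remaining degrees.* Order the multilinear monomials by degree and then lexicographically. Let $\mathcal U$ be the family of sets $T$ for which $x^T$ is the leading monomial of a function supported on $Z$. Gaussian elimination shows that $|\mathcal U|=|Z|$ and that $\mathcal U$ has exactly $\nu_j$ members of size at most $j$.

If $f$ has leading monomial $x^T$ and $k\notin T$, then $x_kf$ has leading monomial $x^{T\cup\{k\}}$. So $\mathcal U$ is closed under taking supersets. By double counting, its density among the $j$-sets is nondecreasing in $j$. This density is therefore at most $2\zeta$ for $j<K/2$.

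Fewer than $t$ integers satisfy $l_0<j<K/2$, and $\binom Kj\le2^K/\sqrt K$. Hence $2^{-K}\nu_{l'}\le\eta/\theta^2+2\theta\zeta$. Substitute this into (10). ∎

### D. Proof of Theorem 3.1

Add any unused indices to $\Omega_1$. By Proposition 2.1, the probability is at most $\Delta(a_1,\dots,a_K)$. Using Proposition 2.2 repeatedly, and rescaling for groups of size one, replace each group by the single vector $c$. The probability is then at most $\Delta(c,\dots,c)$, with $b$ arguments.

For these arguments, $\bar p(y)=\bar p(c)(x_1+\dots+x_b)^d$. Now (5) gives $\Delta(c,\dots,c)=H(b,d)$. ∎

### E. Proof of Theorem 3.2

A generic $\mathbf G\in\mathbb C^{n\times m}$ makes every $a_k=\mathbf G\mathbf A_k$, $k\ge1$, invertible. If $\sigma_{\min}(\mathbf Y)=0$, then $\det(\mathbf G\mathbf Y)=0$. We may therefore work with $p=\det$ and vectors $a_k$ that span a space of dimension at most $D$ and satisfy $\bar p(a_k)\ne0$.

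*Proof of (7).* We extract bases greedily; compare the multilinear arguments of [10], [16]. Let $\Omega_1$ index a basis of the span of all the vectors, let $\Omega_2$ index a basis of the span of the remaining ones, and continue until none remain. This gives at least $\lceil K/D\rceil$ nonempty groups with nested spans. Any member $c$ of the last group lies in all the spans. Apply Theorem 3.1 to the first $\lceil K/D\rceil$ groups, and then use (4).

*Proof of (8).* The claim is trivial if $\gamma K<12D$. Otherwise $b=\lfloor\gamma K/(4D)\rfloor$ satisfies $b\ge3$ and $b\ge3\gamma K/(16D)$.

*Step 1: passing to a subspace,* as in [5], [6]. For a subspace $W$ of the span, let $\#W$ count the indices $k$ with $a_k\in W$. Choose $W$ to maximize $\#W-b\dim W$, and let $J=\{k:a_k\in W\}$. Then
$$|J|\ge K-bD\ge(1-\gamma/4)K.$$
Also, $\#W-\#W'\ge b(\dim W-\dim W')$ for every subspace $W'\subseteq W$. By Edmonds's base packing theorem [17], this is exactly the condition for $(a_k)_{k\in J}$ to contain $b$ disjoint bases of $W$.

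Condition on the signs outside $J$. The determinant becomes a polynomial on $W$ with top form $\bar p|_W$. Its irreducible factors have degrees summing to $n$. Fix one factor $q$, of degree $e\ge1$. Then $\bar q(a_k)\ne0$ for all $k\in J$. Put $F(\xi)=q(\sum_{j\in J}\xi_ja_j)$.

*Step 2: adjacent zeros.* Fix $k\in J$, and put $q_\pm(y)=q(y\pm a_k)$. The event $F(\xi)=F(\xi^{(k)})=0$ says that both $q_+$ and $q_-$ vanish at $\sum_{j\in J\setminus\{k\}}\xi_ja_j$.

The polynomials $q_\pm$ are irreducible and have the same top form. They are not equal, since otherwise the nonconstant polynomial $\tau\mapsto q(\tau a_k)$ would be periodic. Hence they are coprime.

Choose coordinates $(\tau,z)$ on $W$ with $a_k=(1,0)$. Both $q_\pm$ have degree $e$ in $\tau$, with constant leading coefficient. Their resultant in $\tau$ is a nonzero polynomial $r(z)$ of degree $f\le e^2$, and it vanishes at every common zero. If $f=0$, there are no common zeros. Otherwise choose $c=(0,z_0)$ with $\bar r(z_0)\ne0$.

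Let $b'=\lfloor(b-1)/2\rfloor$. The vectors indexed by $J\setminus\{k\}$ contain $2b'$ disjoint bases of $W$. Apply Propositions 2.1 and 2.2 to the pair $(q_+,r)$, merging these vectors into $b'$ copies of $a_k$ and $b'$ copies of $c$. Then $y=ua_k+vc$, where $u$ and $v$ are the sums of two disjoint sets of $b'$ variables, and
$$\bar r(y)=\bar r(z_0)v^f,\qquad\bar q(y)\equiv\bar q(a_k)u^e\pmod v.$$
Let $M=R_{2b'}/(\bar q(y))$. Each $v^iM/v^{i+1}M$ is a quotient of $M/vM$. By (5),
$$\dim M/v^fM\le f\dim M/vM=f\,4^{b'}H(b',e)\,h_{b'}.$$
With (4), this gives
$$\mathbb P\{F(\xi)=F(\xi^{(k)})=0\}\le\frac{e^3}{b'+1}\le\frac{2e^3}b.$$

*Step 3: summing over the factors.* Proposition 2.3 with $\theta=\gamma/16$ yields
$$(1-\gamma/4)\,\mathbb P\{F=0\}\le e\sqrt{\frac2{\pi|J|}}+\frac{1024\,e^3}{b\gamma^2}.$$
Sum over the factors, using $\sum e=n$ and $\sum e^3\le n^3$. Inequality (8) follows from $(1-\gamma/4)^{-3/2}\le1+\gamma$ and $\frac43\cdot\frac{16}3\cdot1024<2^{13}$. ∎

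### F. Proof of Corollary 3.1

(a) By symmetry, $\sum_k\mathbf X_k$ has the distribution of $\sum_k\xi_k\mathbf X_k$. Condition on the $\mathbf X_k$ and apply Theorem 3.2. For $K\ge n^8$, take $\gamma=nK^{-1/8}$ in (8).

For the lower bound, take $\mathbf X_1=\xi_1\operatorname{diag}(v_1,\dots,v_n)$ and $\mathbf X_k=\xi_k\mathbf I$ for $k\ge2$. Here the $v_i$ are the $n$ nonzero integers nearest to zero that have the parity of $K-1$. The sum is singular exactly when $-\xi_1\sum_{k\ge2}\xi_k$ equals some $v_i$. This has probability at least $H(K-1,n+1)-h_{K-1}$. The expansion following (4) gives the asymptotic lower bound.

(b) The sum has the distribution of
$$\sum_k\tfrac12(\mathbf X_k+\mathbf X_k')+\sum_k\tfrac12\xi_k(\mathbf X_k-\mathbf X_k').$$
Condition on all the matrices and on the signs attached to differences of rank below $n$. If $L$ differences have rank $n$, then (7) and (4) bound the conditional probability by $n^2/\sqrt{L+1}$. This also holds for $L=0$. Finally,
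$$\mathbb E\frac1{L+1}=\int_0^1\mathbb E\,t^L\,dt\le\int_0^1e^{-Q(1-t)}\,dt\le\frac1Q,$$
and Jensen's inequality completes the proof. ∎

### G. Proof of Theorem 4.1

(a) Let $\mathbf E_{ij}$ denote the matrix units. For $L>0$, take
$$\mathbf A_1=(1+L)(\mathbf I+L\mathbf E_{12}),\qquad\mathbf A_2=(1+L)(\mathbf I+L\mathbf E_{23}),\qquad\mathbf A_k=(1+L)\mathbf I\quad(k\ge3).$$
Each inverse has norm at most $1$. Put $z=\sum_k\xi_k$ and $u=(1,-\xi_1z/L,\xi_1\xi_2z^2/L^2,0,\dots,0)$. Only the third entry of $\mathbf Yu$ can be nonzero, and its modulus is at most $(1+L)K^3/L^2$. Since $\|u\|\ge1$, it suffices to take $L$ large.

(b) Split the coordinates into $r$ blocks, each of size at least $2\ell+1$. On a block of size $n'$, let $\mathbf U$ be the cyclic shift, $(\mathbf Uu)_i=u_{i+1}$. Let $\mathbf V$ be diagonal, with its first $\ell$ entries equal to $-1$ and the rest equal to $1$. Consider $\mathbf B=x\mathbf U+y\mathbf V+z\mathbf I$, where
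$$x\ne0,\qquad|z-y|\ge2|x|,\qquad|z+y|\le|x|/2.\tag{11}$$

Define $u$ by $u_{\ell+1}=1$ and $xu_{i+1}+\mathbf B_{ii}u_i=0$ for $1\le i<n'$. The entries shrink by a factor of at least $2$ with each step away from position $\ell+1$. Hence $|u_1|,|u_{n'}|\le2^{-\ell}$. The only possibly nonzero entry of $\mathbf Bu$ is $xu_1+(z+y)u_{n'}$. Since $x$ and $z+y$ are entries of $\mathbf B$, we get $\sigma_{\min}(\mathbf B)\le2^{1-\ell}\|\mathbf B\|$.

Now let each $\mathbf A_k$ be block diagonal, with all blocks chosen independently and uniformly from $\{\pm\mathbf U,\pm\mathbf V,\pm\mathbf I\}$. For fixed $\xi$, the triples $(x,y,z)$ of the $r$ blocks of $\mathbf Y$ are the endpoints of independent $K$-step simple random walks on $\mathbb Z^3$.

Each satisfies (11) with positive probability when $K\ge5$, as the points $(1,-1,1)$ and $(2,-2,2)$ show. Since (11) is a cone with nonempty interior, the central limit theorem bounds this probability below by an absolute $c>0$. So some block satisfies (11) with probability at least $1-e^{-cr}$. By averaging, some fixed choice of the $\mathbf A_k$ achieves this probability over $\xi$.

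(c) Let $F$ be a real multilinear polynomial of degree $n$ and variance $\sigma^2>0$. Suppose that every influence $\frac14\mathbb E(F(\xi)-F(\xi^{(k)}))^2$ is at most $\tau\sigma^2$. The invariance principle [18, Theorem 2.1] and the Carbery–Wright inequality [19] give, for $\alpha>0$,
$$\mathbb P\{|F(\xi)|\le\alpha\sigma\}\le C_1n\big(\alpha^{1/n}+\tau^{1/(8n)}\big).\tag{12}$$
We apply this to the multilinear expansion of $F(\xi)=\det\mathbf Y$.

*Variance.* Let $T$ be the symmetric $n$-linear form with $T(\mathbf A,\dots,\mathbf A)=\det\mathbf A$. From any $n^3$ of the matrices, remove $n-1$ bases in turn, each a basis of maximal volume for the span of those remaining. Some matrix $\mathbf A$ is left over. By Cramer's rule, it is a combination of each basis with coefficients of modulus at most $1$.

Expand the first $n-1$ arguments in $|T(\mathbf A,\dots,\mathbf A)|\ge1$. This gives $n$ distinct indices on which $|T|\ge n^{-2n}$. By double counting, at least $\binom Kn/\binom{n^3}n\ge(K/n^3)^n$ index sets have this property. The coefficient of $F$ on such a set is $n!\,T$. Hence $\sigma^2\ge K^nn^{-7n}$.

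*Influences.* We have $|\det\mathbf A-\det\mathbf B|\le n\|\mathbf A-\mathbf B\|\max(\|\mathbf A\|,\|\mathbf B\|)^{n-1}$. Together with Khintchine's inequality for the Frobenius norm, this bounds each influence by
$$2n^2\kappa^2\,\mathbb E\|\mathbf Y\|_F^{2n-2}\le(2n^2\kappa^2)^nK^{n-1}.$$
We may thus take $\tau=(2\kappa^2n^9)^n/K$.

*Conclusion.* Put $\alpha=(300C_1n)^{-n}$. For large $C$, the right side of (12) is at most $2/300$. Markov's inequality gives $\|\mathbf Y\|^2\le300n\kappa^2K$ except with probability $1/300$. So, with probability at least $0.99$,
$$\sigma_{\min}(\mathbf Y)\ge\frac{|\det\mathbf Y|}{\|\mathbf Y\|^{n-1}}\ge\sqrt K\,(2\kappa n)^{-C_2n}$$
for an absolute $C_2$. For large $C$ this exceeds $\kappa/K$, which bounds the right side of (1). ∎

### H. Proof of Theorem 4.2

The upper bound follows from Corollary 3.1(a) and a union bound over the sets of $s$ columns. It is trivial for $K=1$.

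For the lower bound, put $q=\lfloor N/s\rfloor$ and $M=q^s$. Let $v,v+2,\dots,v+2(M-1)$ be $M$ odd integers nearest to zero. Define nodes $t_1,\dots,t_N$ to be the numbers
$$\theta_j+2aq^j\qquad(0\le j<s,\ 0\le a<q),$$
together with $N-qs$ further real numbers. Choose the $\theta_j$ and the further numbers generically, subject to $\sum_j\theta_j=v$. The nodes are then distinct.

The sums with one node for each $j$ run through $v,v+2,\dots,v+2(M-1)$. Every other sum of $s$ nodes is a nonconstant function of the free parameters. So no $s$ nodes sum to zero.

Let $\mathbf V$ have columns $(1,t_i,\dots,t_i^{s-1})^T$, and obtain $\mathbf W$ by replacing its last row with $(t_i^s)_i$. For any set $\mathcal I$ of $s$ columns, the Vandermonde identities give $\det\mathbf V_{\mathcal I}\ne0$ and
$$\det(x\mathbf V+y\mathbf W)_{\mathcal I}=(x+y)^{s-1}\Big(x+y\sum_{i\in\mathcal I}t_i\Big)\det\mathbf V_{\mathcal I}.$$
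In particular, any $s$ columns of $\mathbf V$ or of $\mathbf W$ are independent.

Take $\mathbf P_1=\xi_1\mathbf W$ and $\mathbf P_k=\xi_k\mathbf V$ for $k\ge2$, adding $m-s$ zero rows. The sum has $s$ dependent columns whenever $-\xi_1\sum_{k\ge2}\xi_k\in\{v,v+2,\dots,v+2(M-1)\}$. For even $K$, this event has probability $H(K-1,M)$. ∎

## References

[1] C. Zhang, M.-H. Hsieh and D. Tao, "On dimension-free tail inequalities for sums of random matrices and applications," arXiv:1910.03718, 2019.

[2] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[3] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[4] J. Fox, M. Kwan and H. Spink, "Geometric and o-minimal Littlewood–Offord problems," arXiv:2106.04894, 2021.

[5] M. Kwan and L. Sauermann, "Resolution of the quadratic Littlewood–Offord problem," *Compos. Math.*, vol. 161, 2025.

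[6] A. Grebennikov and M. Kwan, "Geometric Littlewood–Offord problems via lattice point counting," arXiv:2505.24699, 2025.

[7] A. Grebennikov, "Optimal bound for the polynomial Littlewood–Offord problem," arXiv:2610.08708, 2026.

[8] R. Meka, O. Nguyen and V. Vu, "Anti-concentration for polynomials of independent random variables," *Theory Comput.*, vol. 12, 2016.

[9] OpenAI, "Average sensitivity of polynomial threshold functions," preprint, github.com/openai/math, 2026.

[10] D. Munhá Correia, B. Sudakov and I. Tomon, "Flattening rank and its combinatorial applications," arXiv:2103.03217, 2021.

[11] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[12] R. P. Stanley, "Weyl groups, the hard Lefschetz theorem, and the Sperner property," *SIAM J. Algebraic Discrete Methods*, vol. 1, 1980.

[13] J. Aspnes, R. Beigel, M. Furst and S. Rudich, "The expressive power of voting polynomials," *Combinatorica*, vol. 14, 1994.

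[14] H. Huang, "Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture," *Ann. of Math.*, vol. 190, 2019.

[15] L. N. Trefethen and S. J. Chapman, "Wave packet pseudomodes of twisted Toeplitz matrices," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[16] C. Pohoata, L. Sauermann and D. Zakharov, "Sharp bounds for rainbow matchings in hypergraphs," preprint, 2022.

[17] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[18] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.
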